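\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{tcolorbox}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}

\title{Minimizing and prescribing the signatures of a CNF formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signature, or clause sequence, of a CNF formula is the binary vector of the values that its clauses take under a truth assignment. We ask how few signatures a formula with $m$ distinct non-tautological clauses can have, and we determine the minimum exactly for every $m$. Its order is $m^{\log_3 2}$. We also determine it exactly for Horn formulas, where it is $(2+o(1))m/\log_2 m$, and within a factor of two for formulas of fixed dimension and large $m$. The same argument shows that $k$ signatures forming the signature set of a formula have at most $k^{\log_2 3}$ different bitwise unions.

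We then use these bounds to answer a question of Tur\'an. It is NP-complete to decide whether an explicitly listed set of $k$ binary vectors is the signature set of a CNF, and this remains so for CNFs of dimension at most $\log_2 k$. For each fixed dimension, the problem can be solved in time $k^{O(\log\log k)}$ times a polynomial in the length of the vectors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A truth assignment satisfies some clauses of a CNF formula and falsifies the others. The resulting pattern is a \emph{signature} of the formula. Algorithms that generate signatures are measured against the size of their output, so the demanding inputs are large formulas with few signatures. This raises a basic question: how few signatures can a large formula have?

\paragraph{Previous work}
B\'erczi, Boros, \v{C}epek, Elbassioni, Ku\v{c}era and Makino \cite{BBCEKM} showed that signatures can be generated in incremental polynomial time when the clauses have bounded size, and with polynomial delay for tractable classes such as Horn formulas. For monotone formulas they used the fact that signatures correspond to unions of clauses. Later work treats XOR-clauses \cite{CDOV} and maximal signatures of Horn formulas \cite{DJM}. Under the name \emph{ps-value}, the number of signatures also underlies the dynamic programming algorithms of S{\ae}ther, Telle and Vatshelle \cite{STV} for \#SAT and MAX-SAT.

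Less is known about the sets that occur as signature sets. The paper \cite{BBCEKM} closes with a problem of Gy.~Tur\'an, who asked whether a given set of binary vectors is the signature set of a CNF, and whether such a CNF can be found efficiently. We know of no progress on this problem, and of no earlier study of the minimum number of signatures.

The closest combinatorial result concerns point sets. Among the $k$-element subsets of a Boolean cube, the binary expansions of $0,\dots,k-1$ contain the most subcubes of each dimension; see Hart \cite{Hart} for edges, and Bollob\'as and Radcliffe \cite{BR} and Simon \cite{Simon} for the general case. Our extremal function for arbitrary CNFs is the total number of subcubes in that set. The assignments sharing a signature need not form a point or even a subcube, so the result on point sets does not apply to signatures. We extend its bound on the total to linear spaces of functions.

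We use the following notation. A \emph{clause} is a set of literals without a complementary pair, and it may be empty. For a CNF $\Phi=C_1\wedge\dots\wedge C_m$ in $n$ variables and $\bm a\in\{0,1\}^n$, we write $\sigma_\Phi(\bm a)=(C_1(\bm a),\dots,C_m(\bm a))$. The \emph{signature set} $\Sigma(\Phi)$ is the range of $\sigma_\Phi$, and the assignments having a given signature form a \emph{cell}. The assignments falsifying a clause $C$ form a nonempty subcube $Q(C)$. This is a bijection between clauses and subcubes, and $Q(C)\subseteq Q(C')$ holds exactly when $C'\subseteq C$. The \emph{dimension} of $\Phi$ is the largest size of a clause, and a \emph{$d$-CNF} has dimension at most $d$. Logarithms without a subscript are binary.

For example, the formula $x_2\wedge\bar x_2\wedge(x_1\vee\bar x_2)\wedge(\bar x_1\vee\bar x_2)$ has four clauses but only three signatures: $(0,1,1,1)$, $(1,0,0,1)$ and $(1,0,1,0)$. A monotone CNF always has at least as many signatures as distinct clauses. At the other extreme, $m$ distinct Boolean functions may have as few as $\lceil\log m\rceil$ joint value patterns. We locate CNFs between these extremes, and apply what we find to Tur\'an's problem, which we state as follows.

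\begin{center}
\begin{minipage}[t]{0.8\textwidth}
\begin{tcolorbox}[boxsep=2pt,left=4pt,right=4pt,top=4pt,bottom=4pt]
\noindent\underline{\textsc{Realization of signatures} ($RS$)}

\vspace{0.2cm}

\noindent\textbf{Input:} A set $S\subseteq\{0,1\}^m$, given as a list of $k$ vectors.

\noindent\textbf{Question:} Is there a CNF $\Phi$ with $m$ clauses such that $\Sigma(\Phi)=S$?
\end{tcolorbox}
\end{minipage}
\end{center}

We say that such a formula \emph{realizes} $S$. It may repeat clauses, and its number of variables is not restricted. Our conventions on empty and tautological clauses affect only the coordinates that are constant on $S$.

\paragraph{Our results}
Let $\nu(i)$ be the number of ones in the binary expansion of $i$. We prove that the minimum number of signatures of a CNF with $m$ distinct clauses is the least $k$ for which
\[
g(k):=\sum_{i=0}^{k-1}2^{\nu(i)}\ \geq\ m .
\]
This number lies between $m^{\log_3 2}$ and $2m^{\log_3 2}$. More generally, we find the exact minimum under any bound on the number of positive literals in a clause, which covers Horn formulas. For $d$-CNFs with $d$ fixed and $m$ large, we find it within a factor of two. The function $g$ also measures how far a signature set can be from being union-closed: the bitwise unions of a signature set of size $k$ number at most $g(k)$, and this is attained for every $k$.

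Turning to Tur\'an's problem, we show that $RS$ is NP-complete, and that it remains so if the dimension is required to be at most $\log k$. For fixed $d$, we find a realizing $d$-CNF, or show that there is none, in time $m^{O(1)}k^{O(\log\log k)}$. We do not settle whether polynomial time is possible for fixed $d$.

\paragraph{Organization}
Section~\ref{sec:general} contains the exact bounds and extends them to unions and to larger domains. Section~\ref{sec:bd} deals with bounded dimension. Tur\'an's problem is the subject of Section~\ref{sec:reverse}, with the hardness result in Section~\ref{sec:np} and the algorithm in Section~\ref{sec:alg}. Section~\ref{sec:conc} lists the questions that remain.

\section{CNFs with unbounded dimension}
\label{sec:general}

\subsection{The exact bound}

For $h\in\{-1,0,1,2,\dots\}\cup\{\infty\}$ and an integer $k\geq0$, put
\[
g_h(k)=\sum_{i=0}^{k-1}\ \sum_{0\leq j\leq h}\binom{\nu(i)}{j},
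\]
and read $\infty-1$ as $\infty$. Then $g_{-1}=0$, $g_0(k)=k$ and $g_\infty=g$. The Horn case is governed by $g_1(k)=k+\sum_{i<k}\nu(i)=(\frac12+o(1))k\log k$.

\begin{theorem}\label{t-main}
Let $k\geq1$ and $0\leq h\leq\infty$. Among the CNFs with at most $k$ signatures and at most $h$ positive literals in each clause, the largest number of distinct clauses is $g_h(k)$.
\end{theorem}

Deleting a clause does not increase the number of signatures. Hence the minimum number of signatures for $m$ distinct clauses of this kind is the least $k$ with $g_h(k)\geq m$. For Horn formulas this is $(2+o(1))m/\log m$. Adding or removing the empty clause does not change the number of signatures, so if that clause is forbidden, one replaces $m$ by $m+1$.

We need an inequality for binary digit sums, which goes back to Graham \cite{Graham}. We include a proof of the form we use.

\begin{lemma}\label{l-digits}
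If $0\leq a\leq b$ and $h\geq0$, then $g_{h-1}(a)+g_h(a)+g_h(b)\leq g_h(a+b)$.
\end{lemma}
\begin{proof}
For a nondecreasing function $w$ on the nonnegative integers, let $G_w(k)=\sum_{i<k}w(\nu(i))$ and $w'(j)=w(j+1)$. We prove
\begin{equation}\label{e-digits}
G_{w'}(a)+G_w(b)\leq G_w(a+b)
\end{equation}
for all such $w$, by induction on $a+b$. The lemma is the case $w(s)=\sum_{j\leq h}\binom sj$, for which Pascal's rule gives $G_{w'}=g_h+g_{h-1}$.

Write $k^+=\lceil k/2\rceil$ and $k^-=\lfloor k/2\rfloor$. Separating even and odd indices gives $G_w(k)=G_w(k^+)+G_{w'}(k^-)$. Thus \eqref{e-digits} is an equality if $a=b$, as it is if $a=0$. For $0<a<b$, its left side equals
\begin{equation}\label{e-split}
\bigl[G_{w'}(a^+)+G_w(b^+)\bigr]+\bigl[G_{w''}(a^-)+G_{w'}(b^-)\bigr].
\end{equation}
If $a$ and $b$ are not both odd, then $a^\pm+b^\pm=(a+b)^\pm$, and we apply the induction hypothesis to each bracket. If both are odd, we first exchange $b^+$ and $b^-$ in \eqref{e-split}. This does not decrease the sum, because $w\leq w'$. Now $a^+\leq b^-$, and $a^++b^-=a^-+b^+=c$, where $c=(a+b)/2$. By induction the sum is at most $G_w(c)+G_{w'}(c)=G_w(a+b)$.
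\end{proof}

To make an induction on the variables possible, we replace the number of signatures by the dimension of a linear space. Let $\chi_X$ denote the indicator function of a set $X$.

\begin{lemma}\label{l-space}
Let $W$ be a $k$-dimensional linear space of real functions on $\{0,1\}^n$. At most $g_h(k)$ clauses $C$ with at most $h$ positive literals satisfy $\chi_{Q(C)}\in W$.
\end{lemma}
\begin{proof}
We use induction on $n$, for all $h$ at once. The cases $h=-1$ and $n=0$ are immediate. For a nonempty set $A\subseteq\{0,1\}$, consider the linear space
\begin{equation}\label{e-slices}
W_A=\{f \mid f(x_1,\dots,x_{n-1})\,\chi_A(x_n)\in W\}.
\end{equation}
Let $k_0$, $k_1$ and $k_*$ be its dimensions for $A=\{0\}$, $\{1\}$ and $\{0,1\}$, respectively.

Any two of the three functions $\chi_A$ are linearly independent. For $A\neq B$, the map $(f,f')\mapsto f\chi_A+f'\chi_B$ from $W_A\times W_B$ to $W$ is therefore injective. Consequently, any two of $k_0,k_1,k_*$ have sum at most $k$.

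Classify the clauses to be counted according to whether they contain $x_n$, $\bar x_n$ or neither, and remove this literal. By induction their number is at most
\[
g_{h-1}(k_0)+g_h(k_1)+g_h(k_*).
\]
Let $c\leq a\leq b$ be the three dimensions in increasing order. The function $g_h-g_{h-1}$ is nondecreasing, so the displayed sum is largest when $k_0$ is the smallest of the three. By monotonicity and Lemma~\ref{l-digits}, the sum is at most
\[
g_{h-1}(c)+g_h(a)+g_h(b)\leq g_{h-1}(a)+g_h(a)+g_h(b)\leq g_h(a+b)\leq g_h(k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
The real functions that are constant on every cell of $\Phi$ form a linear space $W_\Phi$ of dimension $|\Sigma(\Phi)|$. It contains $\chi_{Q(C)}$ for every clause $C$ of $\Phi$, so Lemma~\ref{l-space} gives the upper bound.

For the lower bound we construct formulas $\Phi_k$ in the variables $x_1,\dots,x_{\lceil\log k\rceil}$. Let $\Phi_1$ consist of the empty clause. For $k=2^t+r$ with $1\leq r\leq2^t$, let $\Phi_k$ consist of
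\begin{itemize}
\item the clause $C\vee\bar x_{t+1}$, for each of the $3^t$ clauses $C$ in $x_1,\dots,x_t$, and
\item the clauses $C$ and $C\vee x_{t+1}$, for each clause $C$ of $\Phi_r$.
\end{itemize}
The unit clause $\bar x_{t+1}$ is present, so the signature determines $x_{t+1}$. The $2^t$ assignments with $x_{t+1}=1$ have different signatures. Those with $x_{t+1}=0$ are partitioned into the cells of $\Phi_r$. By induction, $\Phi_k$ has exactly $k$ signatures.

There are $g_h(2^t)$ clauses in $x_1,\dots,x_t$ with at most $h$ positive literals, as one sees by choosing first the variables of the clause and then the positive ones. By induction, the number of such clauses in $\Phi_k$ is $g_h(2^t)+g_h(r)+g_{h-1}(r)$. This equals $g_h(k)$, since $\nu(2^t+i)=\nu(i)+1$ for $0\leq i<r$. These clauses form the required CNF.
\end{proof}

\subsection{Unions and larger domains}

The signature set of a monotone CNF is closed under bitwise union. In general it is not, but its closure is only polynomially larger. Let $\cL(\Phi)$ be the family of nonempty intersections of the subcubes $Q(C_1),\dots,Q(C_m)$, including the whole cube. For a nonempty set $X$ of assignments, let $\tau(X)$ be the bitwise union of their signatures. Its $i$th coordinate is zero exactly when $X\subseteq Q(C_i)$.

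\begin{corollary}\label{c-union}
If $\Phi$ has $k$ signatures, then the closure of $\Sigma(\Phi)$ under bitwise union has $|\cL(\Phi)|\leq g(k)$ elements. The bound is attained for every $k\geq1$.
\end{corollary}
\begin{proof}
The closure consists of the vectors $\tau(X)$. Replacing $X$ by the intersection of all $Q(C_i)$ containing it does not change $\tau(X)$. A member of $\cL(\Phi)$ equals this intersection, so it is determined by its vector. Thus $\tau$ maps $\cL(\Phi)$ bijectively onto the closure. Each member of $\cL(\Phi)$ is a union of cells, and Lemma~\ref{l-space} applied to $W_\Phi$ gives $|\cL(\Phi)|\leq g(k)$. Equality holds for $\Phi_k$, whose clauses alone give $g(k)$ subcubes.
\end{proof}

Next we put the bound in the form of a power of $k$. This works for variables ranging over any domain $D$ of size $q\geq2$. In this setting a clause is a condition $(x_1\notin A_1)\vee\dots\vee(x_n\notin A_n)$ with nonempty sets $A_j\subseteq D$. It is falsified on the box $A_1\times\dots\times A_n$, and signatures and cells are defined as before. We reduce the claim to an inequality for one coordinate, as is done for point sets in \cite{Woodall,KT}.

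\begin{theorem}\label{t-domain}
A CNF with $k$ signatures over a domain of size $q\geq2$ has at most $k^p$ distinct clauses, where $p=\log_q(2^q-1)$. The bound is attained whenever $k$ is a power of $q$.
\end{theorem}
\begin{proof}
The formula consisting of all $(2^q-1)^t$ clauses in $t$ variables has $q^t$ signatures. For the upper bound, we show by induction on $n$ that a $k$-dimensional space $W$ of real functions on $D^n$ contains the indicators of at most $k^p$ boxes. The case $n=0$ is immediate.

We first note that a family $\cF$ of nonempty subsets of $D$ whose indicators have rank $r$ satisfies
\begin{equation}\label{e-rank}
|\cF|\leq2^r-1\leq r^p .
\end{equation}
The first inequality holds because the span of the indicators projects injectively onto some $r$ coordinates. The second is an equality for $r=0$, $1$ and $q$. It holds in between because $u\mapsto\ln(2^{e^u}-1)$ is convex: its derivative is $z/(1-e^{-z})$ with $z=e^u\ln2$, which is increasing.

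For each nonempty $A\subseteq D$, define $W_A$ by \eqref{e-slices} and let $k_A=\dim W_A$. By induction, $W$ contains the indicators of at most $\sum_Ak_A^p$ boxes. For $j\geq1$ let $\cF_j=\{A\mid k_A\geq j\}$. These families are nested, so we can choose $\cB_1\supseteq\cB_2\supseteq\cdots$ such that $\cB_j\subseteq\cF_j$ gives a basis for the span of the indicators of $\cF_j$. The functions $\chi_A$ with $A\in\cB_1$ are linearly independent, so the corresponding subspaces $W_A\chi_A$ of $W$ form a direct sum. The vector $(k_A)_A$ is the sum of the indicator vectors of the families $\cF_j$. Minkowski's inequality and \eqref{e-rank} now give
\[
\Bigl(\sum_Ak_A^p\Bigr)^{1/p}\leq\sum_{j\geq1}|\cF_j|^{1/p}\leq\sum_{j\geq1}|\cB_j|\leq\sum_{A\in\cB_1}k_A\leq k .\qedhere
\]
\end{proof}

For $q=2$, applying the theorem to $\Phi_k$ shows that $g(k)\leq k^{\log3}$. Also $g(2^t)=3^t$, and we may take $t=\lceil\log_3m\rceil$. Hence the minimum number of signatures for $m$ distinct clauses lies between $m^{\log_32}$ and $2m^{\log_32}$.

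\section{CNFs with bounded dimension}
\label{sec:bd}

From now on all variables are Boolean. Call a variable \emph{frozen} at an assignment $\bm a$ if it is constant on the cell of $\bm a$, and let $F_\Phi(\bm a)$ be the number of such variables. If $\bm a$ falsifies a clause, then all variables of that clause are frozen at $\bm a$.

The cell of $\bm a$ has at most $2^{n-F_\Phi(\bm a)}$ elements. Summing the reciprocal of the cell size over all assignments counts the cells. For uniformly random $\bm a$, we obtain the Kraft-type inequality
\begin{equation}\label{e-kraft}
\E\,2^{F_\Phi(\bm a)}\leq|\Sigma(\Phi)| .
\end{equation}

\begin{theorem}\label{t-bd}
Let $\Phi$ be a CNF with $k$ signatures.
\begin{enumerate}[(i)]
\item If $\Phi$ is a $d$-CNF, then at most $2^d\log k$ variables occur in it.
\item If $j\geq1$ and $t\geq3j$ are integers and $k\leq2^t$, then $\Phi$ has at most $2^j\binom tj$ distinct clauses of size $j$.
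\end{enumerate}
\end{theorem}
\begin{proof}
Write $F=F_\Phi(\bm a)$. A variable occurring in a $d$-CNF is frozen with probability at least $2^{-d}$. By \eqref{e-kraft} and Jensen's inequality, $\E F\leq\log k$. This proves (i).

For (ii), let $m_j$ be the number of distinct clauses of size $j$. Distinct clauses falsified by $\bm a$ have distinct sets of variables, and these variables are frozen. Hence $2^{-j}m_j\leq\E\binom Fj$. For integers $f\geq0$, put
\[
\lambda_f=2^{-f}\binom f{j-1}\qquad\text{and}\qquad\psi(f)=\binom fj-\lambda_t2^f .
\]
It suffices to show that $\psi$ attains its maximum at $t$, since \eqref{e-kraft} then gives
\[
\E\binom Fj\leq\psi(t)+\lambda_t\,\E\,2^F\leq\psi(t)+\lambda_t2^t=\binom tj .
\]

We have $\psi(f+1)-\psi(f)=2^f(\lambda_f-\lambda_t)$. For $f\geq t-1$, the ratio $\lambda_{f+1}/\lambda_f=\frac{f+1}{2(f-j+2)}$ is at most one. Thus $\psi(f)\leq\psi(t)$ for all $f\geq t-1$. For $f\leq t-2$ we have $\psi(f)\leq\binom{t-2}j$, and Pascal's rule gives
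\[
\psi(t)-\binom{t-2}j=\binom{t-2}{j-1}-\binom{t-1}{j-2}.
\]
The last binomial coefficient is zero if $j=1$. If $j\geq2$, the ratio of the two coefficients on the right is $\frac{(t-j+1)(t-j)}{(t-1)(j-1)}$. This is at least one, because $t-j+1\geq t/2$ and $t-j\geq2j$.
\end{proof}

The formula consisting of all clauses of size at most $d$ in $t$ variables has $b_d(t)=\sum_{j=0}^d2^j\binom tj$ clauses and $2^t$ signatures. It attains the bound in (ii) for each $j\leq d$, and we obtain the following.

\begin{corollary}\label{c-bd}
Let $d\geq1$, $t\geq3d$ and $b_d(t)<m\leq b_d(t+1)$. The minimum number of signatures of a $d$-CNF with $m$ distinct clauses is greater than $2^t$ and at most $2^{t+1}$. For fixed $d$, its logarithm is therefore $(\frac12+o(1))(d!\,m)^{1/d}$.
\end{corollary}

\section{Realizing a given set of signatures}
\label{sec:reverse}

\subsection{Unbounded dimension}
\label{sec:np}

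Membership of $RS$ in NP is not obvious. A realizing formula may have very many variables, and testing whether even one vector is a signature of a given formula is NP-hard. The next two lemmas deal with these points.

\begin{lemma}\label{l-small}
If a set $S\subseteq\{0,1\}^m$ of size $k$ is realizable, then it is realized by a CNF with at most $km+\binom m2$ variables.
\end{lemma}
\begin{proof}
Let $\Phi$ realize $S$. For each pair of clauses in which some variable occurs with opposite signs, mark one such variable. For each signature choose an assignment producing it, and in each clause satisfied by this assignment mark the variable of one true literal. Obtain $\Phi'$ by deleting all literals of unmarked variables. The chosen assignments show that $S\subseteq\Sigma(\Phi')$.

Conversely, let $\bm b$ be an assignment of the marked variables, and let $Z$ index the clauses of $\Phi'$ that it falsifies. No variable occurs with opposite signs in two clauses of $\Phi$ indexed by $Z$, for otherwise a marked variable would, and $\bm b$ would satisfy one of the two. So $\bm b$ extends to an assignment $\bm a$ falsifying all these clauses of $\Phi$. Every other clause already has a true literal under $\bm b$. Hence $\sigma_{\Phi'}(\bm b)=\sigma_\Phi(\bm a)\in S$.
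\end{proof}

The second lemma uses M\"obius inversion. This is a familiar device for satisfiability and for Venn diagrams \cite{Iwama,GMPST}, and Corollary~\ref{c-union} bounds the number of its terms.

\begin{lemma}\label{l-verify}
Given a CNF $\Phi$ and a list $S$ of vectors, one can decide in polynomial time whether $\Sigma(\Phi)=S$.
\end{lemma}
\begin{proof}
Generate $\cL(\Phi)$ by starting from the whole cube and intersecting each subcube found with each $Q(C_i)$. If more than $|S|^2$ subcubes appear, answer no. This is correct by Corollary~\ref{c-union}, since $g(k)\leq k^2$.

Otherwise, for $Q\in\cL(\Phi)$ let $c(Q)$ count the assignments $\bm a$ for which $Q$ is the smallest member of $\cL(\Phi)$ containing $\bm a$. Then
\[
|Q|=\sum_{Q'\in\cL(\Phi),\ Q'\subseteq Q}c(Q'),
\]
so the numbers $c(Q)$ can be computed in order of increasing $|Q|$. They lie between $0$ and $2^n$. An assignment counted by $c(Q)$ has signature $\tau(Q)$. Thus $\Sigma(\Phi)=\{\tau(Q)\mid c(Q)>0\}$, and we compare this set with $S$.
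\end{proof}

The hardness proof exploits the freedom in choosing which variable plays a given role. The closest earlier result we know is the NP-completeness of recognizing subgraphs of hypercubes \cite{APP}.

\begin{theorem}\label{t-np}
$RS$ is NP-complete. Moreover, it is NP-hard to distinguish sets of size $k$ that are realized by a CNF of dimension at most $\log k$ from sets that are realized by no CNF.
\end{theorem}
\begin{proof}
Lemmas~\ref{l-small} and~\ref{l-verify} place $RS$ in NP. We reduce from 3-colorability of graphs of maximum degree at most four, which is NP-complete \cite{GJS}. Let $G$ be such a graph on $N\geq2$ vertices, and let $\ell=\lceil\log N\rceil$. We may assume that $G$ contains no clique of size four.

\smallskip\noindent\emph{Representing the graph.}
Each vertex has at most $16$ other vertices within distance two. We can therefore partition the vertices greedily into classes $V_1,\dots,V_{17}$, so that two vertices of the same class have distance at least three. For each of the $136$ pairs $\{i,j\}$, every component of $G[V_i\cup V_j]$ is a single vertex or an edge between the two classes. Label these components by distinct strings of $\ell$ bits, and introduce a block of $\ell$ variables for the pair. Let $\bm z$ denote the vector of all $136\ell$ variables.

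For $v\in V_i$, let $D_v$ be the clause of size $16\ell$ that is falsified exactly when, for every $j\neq i$, the block of $\{i,j\}$ spells the label of the component containing $v$. For distinct vertices $u$ and $v$, the clauses $D_u$ and $D_v$ can be falsified together if and only if $uv$ is an edge. Indeed, vertices of the same class prescribe different labels in each of their blocks. Vertices of different classes share one block, and they prescribe the same label there exactly when they are adjacent. In particular, $A(\bm z)=\{v\mid D_v(\bm z)=0\}$ is always a clique, so it has at most three elements.

\smallskip\noindent\emph{The set $S$.}
Take four more variables $s,y_1,y_2,y_3$. For a map $\gamma:V(G)\to\{1,2,3\}$, let $\Phi^\gamma$ consist of
\begin{enumerate}[(a)]
\item the unit clauses $x$ and $\bar x$, for $x=s$ and for every variable $x$ of $\bm z$;
\item the clauses $s\vee y_i$ and $s\vee\bar y_i$, for $i=1,2,3$;
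\item the clause $K=y_1\vee y_2\vee y_3$;
\item the clause $C_v=\bar s\vee D_v\vee y_{\gamma(v)}$, for every vertex $v$.
\end{enumerate}
We define $S$ without reference to $\gamma$, naming its coordinates after these clauses. For every value of $(s,\bm z)$, the set $S$ contains the following vectors, all having the corresponding values in the coordinates (a).
\begin{itemize}
\item If $s=0$, there is one vector for each $\bm y\in\{0,1\}^3$. Its coordinates (b) and (c) are given by $\bm y$, and its coordinates (d) are one.
\item If $s=1$, the coordinates (b) are one, and so is $C_v$ for $v\notin A(\bm z)$. There is one vector with $K=0$, in which $C_v=0$ for all $v\in A(\bm z)$. With $K=1$, every pattern occurs on the coordinates $C_v$, $v\in A(\bm z)$, except that the all-zero pattern is omitted when $|A(\bm z)|=3$.
\end{itemize}
We have $2^{136\ell}\leq k\leq16\cdot2^{136\ell}$, so $S$ can be listed in time polynomial in $N$.

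If $\gamma$ is a proper coloring, then the variables $y_{\gamma(v)}$, $v\in A(\bm z)$, are distinct for every $\bm z$, and hence $\Sigma(\Phi^\gamma)=S$. The dimension of $\Phi^\gamma$ is $16\ell+2\leq\log k$.

\smallskip\noindent\emph{Recovering a coloring.}
Let $\Psi$ be any CNF realizing $S$. We use the following observation. If a subcube $R$ is the disjoint union of two nonempty subcubes, then these are $R\cap\{x=0\}$ and $R\cap\{x=1\}$ for some variable $x$. This holds because disjoint subcubes fix some variable at opposite values.

In every vector of $S$, each pair of coordinates in (a) contains exactly one zero, and both possibilities occur. By the observation, the corresponding clauses of $\Psi$ are complementary unit clauses. Different pairs use different variables, since all combinations of values occur. After renaming and complementing variables, these clauses are as written in (a).

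Likewise, the subcubes of each pair in (b) partition $\{s=0\}$, so the pair has the form $s\vee y_i$, $s\vee\bar y_i$ for some literal $y_i$. With $s=0$, all combinations of values of $\bm z$ and of these three literals occur. So they belong to three distinct new variables, and we may take them to be positive. On $\{s=0\}$, the clause of $\Psi$ in coordinate (c) agrees with $y_1\vee y_2\vee y_3$. It is therefore $K$ or $s\vee K$. It must be $K$, as it can be zero when $s=1$.

Let $C'_v$ be the clause of $\Psi$ in the coordinate $C_v$. By the definition of $S$, it is zero whenever $s=1$, $D_v=0$ and $K=0$. Hence all its literals belong to $\bar s\vee D_v\vee K$. Put $Y_v=\{i\mid y_i\in C'_v\}$.

For an edge $uv$, choose $\bm z$ with $u,v\in A(\bm z)$. Some assignment with this $\bm z$ and with $s=1$ falsifies $C'_u$ and satisfies $C'_v$. Its true literal in $C'_v$ must be some $y_i$, so $Y_v\not\subseteq Y_u$. By symmetry, $Y_u$ and $Y_v$ are incomparable. The subsets of $\{1,2,3\}$ are partitioned into the three chains
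\[
\emptyset\subset\{1\}\subset\{1,2\}\subset\{1,2,3\},\qquad\{2\}\subset\{2,3\},\qquad\{3\}\subset\{1,3\}.
\]
Coloring each vertex $v$ by the chain containing $Y_v$ gives a proper 3-coloring of $G$.
\end{proof}

This also answers the second half of Tur\'an's question.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm finds a realizing CNF for every realizable set.
\end{corollary}
\begin{proof}
We could run such an algorithm on an arbitrary set for its allotted time and check the output by Lemma~\ref{l-verify}. This would decide $RS$.
\end{proof}

\subsection{Bounded dimension}
\label{sec:alg}

For small dimension we choose the clauses one at a time. The main point is that at every step, all choices except at most one increase the expected number of frozen variables by a fixed amount. By Theorem~\ref{t-bd}(i), this can happen only a few times.

\begin{theorem}\label{t-alg}
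Given $d\geq1$ and a set $S\subseteq\{0,1\}^m$ of size $k\geq2$, one can find a $d$-CNF realizing $S$, or determine that none exists, in time
\[
m^{O(1)}\,k^{O(d4^d(d+\log\log k))}.
\]
Within the same time one can produce a list containing every such $d$-CNF, up to renaming of the variables.
\end{theorem}
\begin{proof}
By Theorem~\ref{t-bd}(i), it suffices to consider formulas in $x_1,\dots,x_n$, where $n=\lfloor2^d\log k\rfloor$. There are at most $B=(2n+1)^d$ clauses of size at most $d$ in these variables. Two coordinates agree throughout $S$ exactly when the corresponding clauses of a realization are equal. We may therefore keep one coordinate from each group of equal ones, and reject if more than $B$ remain. So assume that $m\leq B$.

Let $S_i$ be the projection of $S$ onto the first $i$ coordinates. We search the tree whose nodes at depth $i$ are the $d$-CNFs $C_1\wedge\dots\wedge C_i$ realizing $S_i$. The root is the formula without clauses, and the parent of a node is obtained by deleting its last clause. The nodes at depth $m$ are the realizations we seek. We find the children of a node by trying every clause and evaluating all $2^n\leq k^{2^d}$ assignments. It remains to bound the number of nodes.

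For a node $\Psi$, let $\varphi(\Psi)=\E F_\Psi(\bm a)$, where $\bm a$ is uniform in $\{0,1\}^n$. Then $0\leq\varphi(\Psi)\leq n$. Adding a clause refines the cells, so a frozen variable stays frozen and $\varphi$ does not decrease. We claim that if $\Psi\wedge C$ and $\Psi\wedge C'$ are children of $\Psi$ and $Q(C)\not\subseteq Q(C')$, then
\begin{equation}\label{e-gain}
\varphi(\Psi\wedge C)\geq\varphi(\Psi)+2^{-d-1}.
\end{equation}

Let $\bm a\in Q(C)\setminus Q(C')$. Then $(\sigma_\Psi(\bm a),1)$ is a signature of $\Psi\wedge C'$. The two children have the same signature set, so it is also a signature of $\Psi\wedge C$. Thus some assignment $\bm b$ in the $\Psi$-cell of $\bm a$ satisfies $C$. It differs from $\bm a$ in a variable of $C$. This variable is not frozen at $\bm a$ for $\Psi$, but it is frozen at $\bm a$ for $\Psi\wedge C$, since $\bm a$ falsifies $C$. Finally, $Q(C)\cap Q(C')$ is empty or a proper subcube of $Q(C)$. So $Q(C)\setminus Q(C')$ contains at least half of $Q(C)$, and at least a $2^{-d-1}$ fraction of all assignments. This proves \eqref{e-gain}.

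Call the step from $\Psi$ to $\Psi\wedge C$ \emph{costly} if \eqref{e-gain} holds. If a step is not costly, then its subcube is contained in the subcubes of all other steps from $\Psi$. Hence at most one step from each node is not costly. A path from the root has at most $H=2^{d+1}n$ costly steps. A node is determined by its depth together with the positions and clauses of the costly steps leading to it. The number of nodes is therefore at most
\[
(m+1)(mB+1)^H\leq B^{O(H)} .
\]
Since $H\leq2\cdot4^d\log k$ and $\log B=O(d(d+\log\log k))$, the time bound follows.
\end{proof}

\begin{remark}\label{r-many}
For fixed $d$, the theorem shows that at most $k^{O(\log\log k)}$ different $d$-CNFs share a signature set of size $k$. Here the order of the clauses is fixed and the names of the variables are ignored. This is tight up to the constant in the exponent, already for $d=2$. For $t\geq2$ and a permutation $\pi$ of $\{1,\dots,t\}$, consider
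\[
\bigwedge_{i=1}^t(s\vee y_i)\ \wedge\ \bigwedge_{i=1}^t(\bar s\vee y_{\pi(i)}).
\]
Whatever $\pi$ is, the signatures are the $k=2^{t+1}-1$ vectors in which at least one of the two halves consists of ones. No two of these $t!=k^{\Theta(\log\log k)}$ formulas differ only by a renaming.
\end{remark}

\begin{remark}
The running time is doubly exponential in $d$, and this is unlikely to be avoidable. The instances in the proof of Theorem~\ref{t-np} have $d=O(\log N)$ and $\log k=O(\log N)$. An algorithm with running time $m^{O(1)}\exp(2^{o(d)}\log^{O(1)}k)$ would therefore solve every problem in NP in time $2^{L^{o(1)}}$ on inputs of length $L$.
\end{remark}

\section{Conclusions}
\label{sec:conc}

We have determined the fewest signatures that $m$ distinct clauses can have, exactly for arbitrary and for Horn formulas, and within a factor of two for fixed dimension and large $m$. The underlying bounds limit the number of subcube intersections, and for bounded dimension the number of variables, in terms of the number of signatures. The first limit places Tur\'an's problem in NP, where it turns out to be complete. The second leads to an almost polynomial algorithm for fixed dimension.

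Two questions remain. One is to close the factor of two in Corollary~\ref{c-bd}. The other is whether realizability by a $d$-CNF can be decided in polynomial time for every fixed $d$. By Theorem~\ref{t-alg}, this problem is not NP-hard unless every problem in NP can be solved in time $L^{O(\log\log L)}$ on inputs of length $L$. By Remark~\ref{r-many}, a polynomial algorithm cannot examine all realizations.

\begin{thebibliography}{99}

\bibitem{APP}
F.~Afrati, C.~H. Papadimitriou, and G.~Papageorgiou.
The complexity of cubical graphs.
\emph{Information and Control}, 66:53--60, 1985.

\bibitem{BBCEKM}
K.~B\'erczi, E.~Boros, O.~\v{C}epek, K.~Elbassioni, P.~Ku\v{c}era, and K.~Makino.
Generating clause sequences of a CNF formula.
\emph{Theoretical Computer Science}, 856:68--74, 2021. arXiv:2002.06727.

\bibitem{BR}
B.~Bollob\'as and A.~J. Radcliffe.
Defect Sauer results.
\emph{Journal of Combinatorial Theory, Series A}, 72:189--208, 1995.

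\bibitem{CDOV}
N.~Creignou, O.~Defrain, F.~Olive, and S.~Vilmin.
On the enumeration of signatures of XOR-CNF's.
In \emph{WADS 2025}, volume 349 of LIPIcs, pages 19:1--19:14, 2025. arXiv:2402.18537.

\bibitem{DJM}
O.~Defrain, C.~Jazeron, and K.~Makino.
A note on the intractability of enumerating the maximal satisfiable subformulas of a Horn expression.
arXiv:2611.14471, 2026.

\bibitem{GJS}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science}, 1:237--267, 1976.

\bibitem{GMPST}
X.~Goaoc, J.~Matou\v{s}ek, P.~Pat\'ak, Z.~Safernov\'a, and M.~Tancer.
Simplifying inclusion--exclusion formulas.
\emph{Combinatorics, Probability and Computing}, 24:438--456, 2015.

\bibitem{Graham}
R.~L. Graham.
On primitive graphs and optimal vertex assignments.
\emph{Annals of the New York Academy of Sciences}, 175:170--186, 1970.

\bibitem{Hart}
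S.~Hart.
A note on the edges of the $n$-cube.
\emph{Discrete Mathematics}, 14:157--163, 1976.

\bibitem{Iwama}
K.~Iwama.
CNF satisfiability test by counting and polynomial average time.
\emph{SIAM Journal on Computing}, 18:385--391, 1989.

\bibitem{KT}
D.~Kane and T.~Tao.
A bound on partitioning clusters.
\emph{Electronic Journal of Combinatorics}, 24(2):P2.31, 2017.

\bibitem{STV}
S.~H. S{\ae}ther, J.~A. Telle, and M.~Vatshelle.
Solving \#SAT and MaxSAT by dynamic programming.
\emph{Journal of Artificial Intelligence Research}, 54:59--82, 2015.

\bibitem{Simon}
H.~U. Simon.
A note on the subcubes of the $n$-cube.
arXiv preprint, 2024.

\bibitem{Woodall}
D.~R. Woodall.
A theorem on cubes.
\emph{Mathematika}, 24:60--62, 1977.

\end{thebibliography}

\end{document}
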